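\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{A Short Proof of the Error Estimate for the Incremental SVD Method for Non-Fickian Flows with Nonsingular Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Zhang and Zuo reduce the storage needed to simulate non-Fickian flow by compressing the history of a Crank--Nicolson finite element solution with the incremental SVD. Their main theorem treats nonnegative $H^2$ kernels whose memory term is dominated by the diffusion. It bounds the $L^2$ error by $C(h^{k+1}+\Delta t^2)$ plus an explicit multiple of the truncation tolerance. We give a short proof of this bound, with the same explicit factor, based on one error equation with three residuals and one energy estimate. Only two textbook facts about elliptic problems are quoted, and the time partition need not be quasi-uniform. As in the original, the domain is convex, the solution lies in $H^2(0,T;H^{k+1})$, the initial approximation has optimal order, and arithmetic is exact. We also state conditions left implicit there: Lipschitz coefficients, two time derivatives of the source, and a bound on the quadrature weights that holds for all small time steps. Examples show that neither of the last two can be deleted.
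\end{abstract}

\section{Introduction}
Flow in a porous medium is called non-Fickian when the flux depends on the past of the solution. A standard model asks for $u=u(x,t)$ with
\begin{subequations}\label{pde}
\begin{align}
u_t+\mathcal Au+\mathcal B(K*u)&=f &&\text{in }\Omega\times(0,T],\\
u&=0 &&\text{on }\partial\Omega\times(0,T],\\
u(\cdot,0)&=u_0 &&\text{in }\Omega,
\end{align}
\end{subequations}
where $(K*u)(t)=\int_0^tK(t-s)u(s)\dd s$ and $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded convex polygon or polyhedron. The operators are
\[
\mathcal Av=-\sum_{i,j}\partial_j(a_{ij}\partial_iv)+av,\qquad
\mathcal Bv=-\sum_{i,j}\partial_j(b_{ij}\partial_iv)+\sum_ib_i\partial_iv+bv .
\]
Throughout, the matrix $(a_{ij})$ is symmetric and uniformly positive definite, $a_{ij},b_{ij},b_i$ are Lipschitz, and $a\ge0$ and $b$ are bounded.

The finite element theory of \eqref{pde} is well developed. Its main tool is the Ritz--Volterra projection of Cannon and Lin \cite{CL} and Lin, Thom\'ee and Wahlbin \cite{LTW}. See also \cite{TZ} for semidiscrete methods, \cite{CTW,PTW} for fully discrete methods, and \cite{ALZ} for long-time stability.

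For a general kernel, each time step uses all earlier solutions. One remedy is to store them in low-rank form, using Brand's incremental singular value decomposition (SVD) \cite{Brand}. Its truncation error is studied by Fareed and Singler \cite{FS} and by Zhang \cite{Zhang}. Li, Zhang and Zhang \cite{LZZ} apply it to subdiffusion, and Chen, Zhang and Zuo \cite{CZZ} apply it to \eqref{pde}.

The main theorem of \cite{CZZ}, Theorem~1 there, is an error bound for nonsingular kernels. Its proof passes through the solution of the uncompressed scheme. A first energy argument compares that solution with $u$. It has nine residual terms, two pairs of which are split again into five terms each, and it quotes a Ritz--Volterra estimate from \cite{ALZ}. A second energy argument compares the compressed and uncompressed solutions. The later analysis of the Oldroyd equations in \cite{CZZ2} keeps this division.

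In this paper we prove the same bound more directly, by means of three observations.
\begin{itemize}
\item[(1)] Compression changes only the right-hand side of the scheme. It is therefore one more residual, and neither the uncompressed solution nor a second energy argument is needed.
\item[(2)] We insert the projection into the equation before discretizing in time, and we average at the two ends of each step, as the scheme does. The source and diffusion terms then cancel exactly, and the memory quadrature is estimated only once.
\item[(3)] In the norm $\|v\|+h\|v\|_a$, where $\|\cdot\|_a$ is the energy norm, the Ritz--Volterra error solves a Volterra equation with a uniformly bounded kernel. One Neumann series gives every projection estimate we need.
\end{itemize}
The tools themselves are not new. Duality bounds like \eqref{duality} are classical in this subject \cite{TZ,LTW}, as is comparing a fully discrete solution directly with the projection \cite{CTW,PTW}. The column bound of Lemma~\ref{lem:svd} and the absorption of the memory term by the diffusion follow \cite{CZZ}. Our contribution is the shorter route through these tools. We prove everything we use except elliptic regularity and the error bound for the ordinary Ritz projection.

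Sections~\ref{sec:fem}--\ref{sec:scheme} describe the discretization, the compression and the combined scheme. Section~\ref{sec:error} states and proves the theorem. Two of its hypotheses, on the source and on the time step, are used in the proof in \cite{CZZ} but are missing from the statement there. Section~\ref{sec:examples} shows that the statement is false if either is omitted.

\section{The finite element method}\label{sec:fem}
We write $\|\cdot\|$ and $\|\cdot\|_s$ for the norms of $L^2(\Omega)$ and $H^s(\Omega)$. The symbol $(\cdot,\cdot)$ denotes the $L^2$ inner product and also the pairing of $H^{-1}$ with $H_0^1$. On $H_0^1$ let
\[
\mathscr A(v,w)=(\mathcal Av,w),\qquad \mathscr B(v,w)=(\mathcal Bv,w),\qquad \|v\|_a^2=\mathscr A(v,v).
\]
We give $H_0^1$ the norm $\|\cdot\|_a$ and $H^{-1}$ the dual norm $\|\cdot\|_*$.

Let $V_h\subset H_0^1$ be the space of continuous piecewise polynomials of degree at most $k\ge1$ on a shape-regular simplicial mesh of size $h$. Fix a basis $\phi_1,\dots,\phi_m$ of $V_h$. The stiffness matrix is $A=(\mathscr A(\phi_i,\phi_j))$, and $\sigma(A)$ is its spectral radius. The Ritz projection $\Pi_h$ is the $\mathscr A$-orthogonal projection onto $V_h$. The two facts we quote are $H^2$ regularity on convex domains \cite[Chapter~3]{Grisvard} and the C\'ea and Aubin--Nitsche estimates \cite[Chapter~5]{BS}:
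\begin{align}
\|z\|_2&\le C\|\mathcal Az\| &&\text{if }z\in H_0^1,\ \mathcal Az\in L^2,\label{reg}\\
\|v-\Pi_hv\|+h\|v-\Pi_hv\|_a&\le Ch^s\|v\|_s &&\text{if }v\in H^s\cap H_0^1,\ s\in\{2,k+1\}.\label{ritz}
\end{align}

Let $0=t_0<\dots<t_N=T$. The interval $I_n=(t_{n-1},t_n)$ has length $\Delta t_n$ and midpoint $\bar t_n$, and $\Delta t=\max_n\Delta t_n$. For a sequence $g^n$, or for a function $g$ with $g^n=g(t_n)$, put
\[
\bar g^n=\frac{g^n+g^{n-1}}2,\qquad \partial_t^+g^n=\frac{g^n-g^{n-1}}{\Delta t_n}.
\]
The memory integral is approximated by the midpoint rule
\[
J_ng=\sum_{j=1}^n\Delta t_jK_{nj}\,\bar g^j,\qquad K_{nj}=K(\bar t_n-\bar t_j)\ \ (j<n),\qquad K_{nn}=\tfrac12K(0).
\]
Without compression, the Crank--Nicolson scheme reads
\begin{equation}\label{plain}
(\partial_t^+u_h^n,v_h)+\mathscr A(\bar u_h^n,v_h)+\mathscr B(J_nu_h,v_h)=(\bar f^n,v_h)\qquad\forall v_h\in V_h.
\end{equation}

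\section{The incremental SVD method}\label{sec:svd}
We work in exact arithmetic and write $|\cdot|$ for the Euclidean norm. The algorithm of \cite{Zhang,CZZ} receives vectors in $\mathbb R^m$ one at a time and keeps a matrix $\widetilde U$ in factored form. Only its effect on $\widetilde U$ matters here. The first vector is stored exactly. Let $Q$ be the matrix of left singular vectors spanning the range of $\widetilde U$. A new vector $y$, with residual $p=|y-QQ^\top y|$, is handled in one of three ways.
\begin{itemize}
\item \emph{$p$-truncation.} If $p<\tol$, then $\widetilde U$ becomes $[\widetilde U\mid QQ^\top y]$.
\item \emph{No truncation.} If $p\ge\tol$ and the smallest positive singular value $\mu$ of $[\widetilde U\mid y]$ is at least $\tol$, then $\widetilde U$ becomes $[\widetilde U\mid y]$.
\item \emph{Singular value truncation.} If $p\ge\tol$ and $\mu<\tol$, then $\widetilde U$ becomes $[\widetilde U\mid y]-\mu\,\xi\zeta^\top$, where $\xi,\zeta$ are unit singular vectors belonging to $\mu$.
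\end{itemize}
Let $T_{sv}$ be the total number of singular value truncations.

\begin{lemma}\label{lem:svd}
At every stage, each column of $\widetilde U$ is within $(T_{sv}+1)\tol$ of the vector supplied for it.
\end{lemma}
\begin{proof}
A $p$-truncation moves only the new column, by less than $\tol$, so it affects each column at most once. A singular value truncation moves column $j$ by $\mu|\zeta_j|<\tol$.
\end{proof}

\section{Incremental SVD method for the integro-differential equation}\label{sec:scheme}
The scheme of \cite{CZZ} starts from $\widehat u_h^0=u_h^0\in V_h$ and passes the coefficient vector of each computed solution $\widehat u_h^n$ to the incremental SVD. Let $\widetilde u_h^{n,0},\dots,\widetilde u_h^{n,n}\in V_h$ be the functions represented by the columns of $\widetilde U$ once $\widehat u_h^n$ has been processed. The solution $\widehat u_h^n\in V_h$ is defined by
\begin{gather}
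(\partial_t^+\widehat u_h^n,v_h)+\mathscr A(\bar{\widehat u}_h^n,v_h)+\mathscr B(M^n,v_h)=(\bar f^n,v_h)\qquad\forall v_h\in V_h,\label{scheme}\\
M^n=\sum_{j=1}^{n-1}\Delta t_jK_{nj}\,\frac{\widetilde u_h^{n-1,j}+\widetilde u_h^{n-1,j-1}}2+\Delta t_nK_{nn}\,\bar{\widehat u}_h^n.\notag
\end{gather}
This is \eqref{plain} with the stored history in place of the computed one.

A function in $V_h$ with coefficient vector $y$ has energy norm $(y^\top Ay)^{1/2}\le\sqrt{\sigma(A)}\,|y|$. By Lemma~\ref{lem:svd},
\[
\|\widetilde u_h^{n,j}-\widehat u_h^j\|_a\le\varepsilon:=(T_{sv}+1)\sqrt{\sigma(A)}\,\tol\qquad(0\le j\le n).
\]
For $K\ge0$ it follows that
\begin{equation}\label{compress}
\|M^n-J_n\widehat u_h\|_a\le\varepsilon\sum_{j=1}^{n-1}\Delta t_jK_{nj}.
\end{equation}
This is the only property of the compression that we use.

\section{Error estimate}\label{sec:error}
\subsection{Assumptions and Main Result}
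The first assumption is that of \cite{CZZ}.
\begin{assumption}\label{A1}
The kernel $K\in H^2(0,T)$ is nonnegative and $c_0K_0<1$, where $K_0=\int_0^TK\dd t$ and $c_0>0$ satisfies $|\mathscr B(v,w)|\le c_0\|v\|_a\|w\|_a$ for all $v,w\in H_0^1$.
\end{assumption}
\begin{assumption}\label{A2}
The solution, source and initial approximation satisfy
\[
u\in H^2(0,T;H^{k+1}\cap H_0^1),\qquad f\in H^2(0,T;H^{-1}),\qquad \|u_0-u_h^0\|\le Ch^{k+1}.
\]
\end{assumption}
Put $\kappa=1/(2-c_0K_0)$, so that $c_0K_0<\kappa<1$. We require the quadrature weights to inherit the smallness of the kernel:
\begin{equation}\label{weights}
c_0\sum_{j=1}^n\Delta t_jK_{nj}\le\kappa,\qquad c_0\sum_{n=j}^N\Delta t_nK_{nj}\le\kappa\qquad\text{for all }n\text{ and }j\text{, respectively}.
\end{equation}
These sums are Riemann sums for $\int_0^{\bar t_n}K(\bar t_n-s)\dd s$ and $\int_{\bar t_j}^TK(s-\bar t_j)\dd s$; the factor $\frac12$ in the diagonal weight accounts for the half interval. Each sum is therefore at most $K_0+\Delta t\|K'\|_{L^1(0,T)}$. Hence \eqref{weights} holds on every partition with
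\begin{equation}\label{step}
c_0\,\Delta t\,\|K'\|_{L^1(0,T)}\le\kappa-c_0K_0 .
\end{equation}

From now on, $C$ may depend on $\Omega$, $T$, $k$, the coefficients, $K$, the shape regularity, and the norms and the constant in Assumption~\ref{A2}. It does not depend on $h$, the time partition, $\tol$, or the parameter $\gamma$ below.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let the time partition satisfy \eqref{weights}, as it does whenever $\Delta t$ satisfies \eqref{step}. Then each step of \eqref{scheme} is uniquely solvable, and for every $\gamma\in(0,2c_0^{-1}K_0^{-1}-2)$,
\begin{equation}\label{bound}
\max_{0\le n\le N}\|u(t_n)-\widehat u_h^n\|\le C(h^{k+1}+\Delta t^2)+(T_{sv}+1)\sqrt{T(1+\gamma^{-1})\sigma(A)}\;\tol .
\end{equation}
\end{theorem}

\begin{remark}
At $n=N$, \eqref{bound} is the estimate of \cite[Theorem~1]{CZZ}. We have dropped the quasi-uniformity of the time partition. The conditions that do not appear in the statement there all enter its proof.
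\begin{itemize}
\item The bound on $u_0-u_h^0$ is assumed in \cite[Lemma~3]{CZZ}.
\item The proof of that lemma uses $f_{tt}\in L^2(0,T;L^2)$, which is stronger than what we require of $f_{tt}$.
\item Both energy arguments bound sums of quadrature weights by $K_0$, which is stronger than \eqref{weights}.
\item Smoothness of the coefficients underlies the projection estimate quoted from \cite{ALZ}.
\end{itemize}
\end{remark}

\subsection{Proof of Theorem~\ref{main}}
We construct the comparison function, estimate the quadrature error, and then carry out the energy estimate.

Let $X$ be a Banach space, and abbreviate $C^i([0,T];X)$ and $H^2(0,T;X)$ to $C^i(X)$ and $H^2(X)$. The embedding $H^2(X)\subset C^1(X)$ has a constant depending only on $T$. The identities $(K*g)'=K(0)g+K'*g$ and $(K*g)''=K(0)g'+K'(0)g+K''*g$ show that convolution gains a derivative, with a constant independent of $X$:
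\begin{equation}\label{smooth}
\|K*g\|_{C^{i+1}(X)}\le C\|g\|_{C^i(X)},\qquad i=0,1.
\end{equation}

\begin{lemma}\label{lem:rv}
There is a function $w_h:[0,T]\to V_h$ such that, for all $t\in[0,T]$,
\begin{equation}\label{rv}
(u_t,v_h)+\mathscr A(w_h,v_h)+\mathscr B(K*w_h,v_h)=(f,v_h)\qquad\forall v_h\in V_h,
\end{equation}
and, with $\rho=u-w_h$,
\[
\|\rho\|_{C^1(L^2)}\le Ch^{k+1},\qquad \|w_h\|_{H^2(H_0^1)}\le C.
\]
\end{lemma}
\begin{proof}
Let $X$ be $H_0^1$ with the norm $\|v\|_X=\|v\|+h\|v\|_a$. Define $S_h:X\to V_h$ by $\mathscr A(S_hv,v_h)=\mathscr B(v,v_h)$ for all $v_h\in V_h$. Then $\|S_hv\|_a\le c_0\|v\|_a$. To bound $\|S_hv\|$, let $z\in H_0^1$ solve $\mathcal Az=S_hv$. Integration by parts gives $|\mathscr B(v,z)|\le C\|v\|\|z\|_2$, so by \eqref{ritz} and \eqref{reg},
\begin{equation}\label{duality}
\|S_hv\|^2=\mathscr A(S_hv,\Pi_hz)=\mathscr B(v,\Pi_hz-z)+\mathscr B(v,z)\le C\|v\|_X\|z\|_2\le C\|v\|_X\|S_hv\|.
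\end{equation}
Thus $S_h$ is bounded on $X$, uniformly in $h$.

Put $\eta=u-\Pi_hu$, so that $\|\eta\|_{H^2(X)}\le Ch^{k+1}$ by \eqref{ritz}. Consider the Volterra equation
\begin{equation}\label{volterra}
\rho=\eta-S_h(K*\rho).
\end{equation}
On $C^0(X)$, the $i$th power of the map $g\mapsto S_h(K*g)$ has norm at most $(CT)^i/i!$. The Neumann series therefore gives a solution with $\|\rho\|_{C^0(X)}\le Ch^{k+1}$. Applying \eqref{smooth} to the right side of \eqref{volterra} gives first $\|\rho\|_{C^1(X)}\le Ch^{k+1}$ and then $\|\rho\|_{H^2(X)}\le Ch^{k+1}$.

The function $w_h=u-\rho=\Pi_hu+S_h(K*\rho)$ takes values in $V_h$. It obeys the stated bounds, the second because $\|\rho\|_{H^2(H_0^1)}\le Ch^k$. Finally, \eqref{volterra} gives $\mathscr A(\rho,v_h)+\mathscr B(K*\rho,v_h)=\mathscr A(\eta,v_h)=0$. Subtracting this from the weak form of \eqref{pde} yields \eqref{rv}.
\end{proof}

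Let $\langle g\rangle_j$ denote the mean of $g$ over $I_j$. For affine $g$, the three values $\bar g^j$, $g(\bar t_j)$ and $\langle g\rangle_j$ coincide. By Taylor's formula at $\bar t_j$, it follows that for $g\in H^2(I_j;X)$
\begin{equation}\label{taylor}
\text{any two of }\ \bar g^j,\ g(\bar t_j),\ \langle g\rangle_j\ \text{ differ in norm by at most }\ \Delta t_j\int_{I_j}\|g''\|_X\dd t .
\end{equation}

\begin{lemma}\label{lem:quad}
If $g\in H^2(H_0^1)$, then $\|J_ng-\overline{(K*g)}^{\,n}\|_a\le C\Delta t^2\|g\|_{H^2(H_0^1)}$ for $1\le n\le N$.
\end{lemma}
\begin{proof}
Put $F=K*g$ and $G(s)=K(\bar t_n-s)g(s)$, so that $F(\bar t_n)=\int_0^{\bar t_n}G\dd s$. Then
\begin{align*}
J_ng-\bar F^n={}&\sum_{j=1}^n\Delta t_jK_{nj}\bigl(\bar g^j-g(\bar t_j)\bigr)+\sum_{j=1}^{n-1}\Delta t_j\bigl(G(\bar t_j)-\langle G\rangle_j\bigr)\\
&+\int_{t_{n-1}}^{\bar t_n}\bigl(G(\bar t_n)-G(s)\bigr)\dd s+\bigl(F(\bar t_n)-\bar F^n\bigr).
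\end{align*}
Use \eqref{taylor} for the first, second and fourth terms, and estimate the third directly. They are bounded by $\Delta t^2$ times, in order,
\[
\|K\|_{L^\infty}\int_0^T\|g''\|_a\dd s,\qquad \int_0^{\bar t_n}\|G''\|_a\dd s,\qquad \max\|G'\|_a,\qquad \max\|F''\|_a .
\]
Each of these is at most $C\|g\|_{H^2(H_0^1)}$, by the product rule and \eqref{smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
At step $n$, the linear system \eqref{scheme} has the bilinear form $\Delta t_n^{-1}(\cdot,\cdot)+\frac12\mathscr A+\frac12\Delta t_nK_{nn}\mathscr B$. It is coercive because $c_0\Delta t_nK_{nn}\le\kappa<1$, so the step is uniquely solvable.

\emph{The error equation.} Let $\theta^n=w_h(t_n)-\widehat u_h^n\in V_h$. Average \eqref{rv} at $t_{n-1}$ and $t_n$, and subtract \eqref{scheme}. This gives
\begin{gather}
(\partial_t^+\theta^n,v_h)+\mathscr A(\bar\theta^n,v_h)+\mathscr B(J_n\theta,v_h)=(r^n,v_h)\qquad\forall v_h\in V_h,\label{error}\\
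r^n=\bigl(\partial_t^+w_h^n-\overline{u_t}^{\,n}\bigr)+\mathcal B\bigl(J_nw_h-\overline{(K*w_h)}^{\,n}\bigr)+\mathcal B\bigl(M^n-J_n\widehat u_h\bigr).\notag
\end{gather}

\emph{The three residuals.} By \eqref{pde} and \eqref{smooth}, $u_t=f-\mathcal Au-\mathcal B(K*u)$ lies in $H^2(H^{-1})$. The first residual equals $\langle u_t\rangle_n-\overline{u_t}^{\,n}-\langle\rho_t\rangle_n$. By \eqref{taylor} and Lemma~\ref{lem:rv}, its norm in $H^{-1}$ is at most
\[
\Delta t_n^{3/2}\|u_{ttt}\|_{L^2(I_n;H^{-1})}+Ch^{k+1}.
\]
The second has norm at most $C\Delta t^2$ by Lemmas~\ref{lem:rv} and~\ref{lem:quad}. The third has norm at most $\kappa\varepsilon\le\varepsilon$ by \eqref{compress} and \eqref{weights}. Hence
\begin{equation}\label{residual}
E:=\Bigl(\sum_{n=1}^N\Delta t_n\|r^n\|_*^2\Bigr)^{1/2}\le C(h^{k+1}+\Delta t^2)+\sqrt T\,\varepsilon .
\end{equation}

\emph{The energy estimate.} Fix $\ell\le N$, and put $x_n=\|\bar\theta^n\|_a$ and $Y^2=\sum_{n=1}^\ell\Delta t_nx_n^2$. By $2x_nx_j\le x_n^2+x_j^2$ and \eqref{weights},
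\begin{equation}\label{absorb}
2\sum_{n=1}^\ell\Delta t_n|\mathscr B(J_n\theta,\bar\theta^n)|\le c_0\sum_{1\le j\le n\le\ell}\Delta t_n\Delta t_jK_{nj}(x_n^2+x_j^2)\le2\kappa Y^2 .
\end{equation}
Taking $v_h=2\Delta t_n\bar\theta^n$ in \eqref{error} and summing over $n\le\ell$, we obtain
\[
\|\theta^\ell\|^2-\|\theta^0\|^2\le2EY-2(1-\kappa)Y^2\le\frac{E^2}{2-2\kappa}.
\]
For every admissible $\gamma$, our choice of $\kappa$ gives
\[
\frac1{2-2\kappa}=1+\frac{c_0K_0}{2-2c_0K_0}\le1+\gamma^{-1}.
\]
Moreover, $\|\theta^0\|\le\|\rho(0)\|+\|u_0-u_h^0\|\le Ch^{k+1}$. Therefore, by \eqref{residual},
\[
\|u(t_\ell)-\widehat u_h^\ell\|\le\|\rho(t_\ell)\|+\|\theta^0\|+\frac E{\sqrt{2-2\kappa}}\le C(h^{k+1}+\Delta t^2)+\sqrt{T(1+\gamma^{-1})}\,\varepsilon ,
\]
which is \eqref{bound}.
\end{proof}

\begin{remark}
The same proof covers the positive definite case mentioned in \cite[Remark~3]{CZZ}. Keep Assumption~\ref{A2} and $0\le K\in H^2(0,T)$. In place of $c_0K_0<1$ and \eqref{weights}, suppose that $\mathscr B$ is symmetric and nonnegative, and that $(K(|s_i-s_j|))_{i,j}$ is positive semidefinite for all finite sets of points $s_i\in[0,T]$. Each step is then coercive, and \eqref{absorb} is replaced by
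\[
2\sum_{n=1}^\ell\Delta t_n\mathscr B(J_n\theta,\bar\theta^n)=\sum_{n,j=1}^\ell\Delta t_n\Delta t_jK(|\bar t_n-\bar t_j|)\,\mathscr B(\bar\theta^j,\bar\theta^n)\ge0 .
\]
The inequality holds because the sum is the trace of a product of two positive semidefinite matrices. The third residual is at most $c_0T\|K\|_{L^\infty}\varepsilon$. So \eqref{bound} holds on every partition, with $c_0T\|K\|_{L^\infty}$ in place of $\sqrt{1+\gamma^{-1}}$.
\end{remark}

\section{Examples}\label{sec:examples}
In both examples, $\Omega=(0,1)^2$, $T=1$, $\mathcal A=-\Delta$, $c_0=1$, the time partition is uniform, and $u_h^0$ is the $L^2$ projection of $u_0$.

\begin{example}[The condition on $f$ cannot be deleted]
Take $\mathcal B=0$, $K\equiv\frac12$, $\Delta t=1/N$ and $h\le1/N$. Then $\widehat u_h^N$ is independent of $\tol$ and depends linearly and continuously on $u\in Z:=H^2(0,1;H^{k+1}\cap H_0^1)$.

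Suppose that \eqref{bound} held for every $u\in Z$. Letting $\tol\to0$ and using $T_{sv}\le N$, we see that the maps $L_Nu=N^2(u(1)-\widehat u_h^N)$ from $Z$ to $L^2$ would be pointwise bounded. By the Banach--Steinhaus theorem, they would be uniformly bounded.

Now let $\phi=\sin(\pi x_1)\sin(\pi x_2)$ and $u=N^{-2}\sin(2\pi Nt)\phi$. These functions are bounded in $Z$, and at the nodes $u(t_n)=0$ and $f(t_n)=2\pi\phi/N$. Thus $N\widehat u_h^n$ is the numerical solution of $y_t-\Delta y=2\pi\phi$, $y(0)=0$, whose exact solution is $y=\pi^{-1}(1-e^{-2\pi^2t})\phi$. Theorem~\ref{main} gives $N\widehat u_h^N\to y(1)\ne0$. Hence $\|L_Nu\|\to\infty$, a contradiction.
\end{example}

\begin{example}[The condition on the time step cannot be deleted]
Take $\mathcal B=-\mathcal A$, $N=1$ and $u=f=0$. Let $0\ne\psi_h\in V_h$ satisfy $\mathscr A(\psi_h,v_h)=\lambda_h(\psi_h,v_h)$ for all $v_h\in V_h$, and put
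\[
K(t)=\beta e^{-\beta t},\qquad \beta=2+4/\lambda_h .
\]
Since $K_0=1-e^{-\beta}<1$, Assumptions~\ref{A1} and~\ref{A2} hold. But \eqref{scheme} reduces to $(\widehat u_h^1,v_h)-\lambda_h^{-1}\mathscr A(\widehat u_h^1,v_h)=0$. Every multiple of $\psi_h$ solves this equation, so no error bound is possible.
\end{example}

\section{Conclusion}
Under the hypotheses of Theorem~\ref{main}, the error bound of \cite{CZZ} for nonsingular kernels follows from one projection, one quadrature estimate and one energy inequality. The compression enters only through \eqref{compress}, so the proof applies unchanged to any method that keeps each stored solution within $\varepsilon$ of the computed one in the energy norm. We have not treated rounding errors, or the different scheme that \cite{CZZ} uses for weakly singular kernels.

\end{document}
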